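# Secant Updates for Constrained Optimization without a Penalty Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tapia's augmented scale and structured augmented Lagrangian secant methods for equality-constrained optimization are known to converge locally and $q$-superlinearly if the penalty constant exceeds an unknown threshold and the initial matrix is close to the exact Hessian. We remove both requirements by giving an explicit rule for adjusting the penalty constant. Assume Lipschitz second derivatives, independent constraint gradients and second-order sufficiency. Then, for any positive definite initial matrix, any positive initial constant and any updates from the Broyden convex class, both methods with this rule converge $q$-superlinearly from all sufficiently close starting points. The penalty constant stays bounded, and it need not reach the threshold. With a restart safeguard, every run that converges to such a solution does so $q$-superlinearly. With a stabilized subproblem, local $q$-superlinear convergence of the primal-dual sequence holds without the independence assumption. An example shows that testing only the curvature along the step is not enough.

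## 1. Introduction

We study successive quadratic programming (SQP) secant methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$. Write

$$l(x,\lambda)=f(x)+\lambda^Tg(x),\qquad A(x)=\nabla g(x),\qquad M(x)=A(x)A(x)^T.$$

A subscript $k$ or $*$ on $A$ or $M$ means evaluation at $x_k$ or $x_*$. We put $W_*=\nabla_x^2l(x_*,\lambda_*)$. Norms are Euclidean or spectral unless marked otherwise, and $\preceq$ is the semidefinite order.

Given a positive definite matrix $B$ and vectors with $y^Ts>0$, the *Broyden convex class* consists of the updates

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}+\phi\,(s^TBs)\,ww^T,\qquad w=\frac{y}{y^Ts}-\frac{Bs}{s^TBs}, \tag{1.2}$$

with $0\le\phi\le1$. The choice $\phi=0$ is BFGS, and $\phi=1$ is DFP. Each $B_+$ is positive definite and satisfies $B_+s=y$.

The *standard assumptions* are the following.

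- **A1:** $f$ and $g$ have Lipschitz continuous second derivatives near $x_*$.
- **A2:** $g(x_*)=0$, $\nabla_xl(x_*,\lambda_*)=0$, and $W_*$ is positive definite on the null space of $A_*^T$.
- **A3:** $A_*$ has full column rank.

These assumptions allow $W_*$ to be indefinite, which is the main obstacle to using (1.2) in SQP; see the survey [1]. By A2, however, $W_*+CM_*$ is positive definite whenever $C$ exceeds some *threshold*. Tapia [15] built two classes of secant methods on this fact. His Theorems 7.2 and 7.3 establish local $q$-superlinear convergence of their BFGS and DFP versions under A1–A3 and two further hypotheses:

1. the fixed penalty constant $C$ exceeds the threshold;
2. the initial matrix is close to the exact Hessian.

Both hypotheses refer to the matrix $W_*$, which a secant method does not know.

The closest later work is that of Byrd, Tapia and Zhang [4]. They chose the penalty constant in Tapia's structured BFGS method adaptively, from the curvature along the current step, and proved that convergent runs are $r$-superlinearly convergent. Their $q$-superlinear result again requires a fixed constant above the threshold. Powell [13] likewise proved an $r$-superlinear rate for convergent runs of his damped BFGS method. The reduced Hessian methods of [3], [5] and [12] avoid the penalty constant, but their rate is two-step $q$-superlinear. Explicit superlinear rates are known for unconstrained problems [10], [14] and for convex problems with linear constraints [11].

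We show that both hypotheses can be dropped once the penalty constant is adjusted by a computable rule. The main ingredient is a requirement that the *approximate* augmented Hessian be positive definite with a margin. The true augmented Hessian may remain indefinite. To our knowledge, this is the first local one-step $q$-superlinear convergence theorem for a full-matrix SQP method with BFGS or DFP updates that assumes only A1–A3 and uses no information about $W_*$.

Our analysis starts from the trace and log-determinant technique of Byrd and Nocedal [2], in the inverse form used by Rodomanov and Nesterov [14]. What is new is a correction of that potential which accommodates an indefinite Hessian, together with estimates showing that the corrected potential also controls the growth of the penalty constant.

Section 2 describes the methods, and Section 3 introduces the potential. Section 4 proves that the matrices and the penalty constants stay bounded. The convergence theorems are in Section 5. Section 6 shows that two simpler rules fail, and Section 7 contains concluding remarks.

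## 2. The Adaptive Secant Methods

Fix $\theta\in(0,1)$, for instance $\theta=\frac12$, and put $\mu=1-\theta$. In addition to $x_k$, the method carries a *state* $(B_k,C_k,\kappa_k)$. Here $B_k$ is positive definite, $C_k>0$ is the penalty constant, and $\kappa_k\ge1$ is a growth factor. One may start with $\kappa_0=1$.

**ALGORITHM 2.1.**

*Step 1.* Solve

$$(B_k-C_kM_k)s_k+A_k\lambda_{k+1}=-\nabla f(x_k),\qquad A_k^Ts_k+g(x_k)=0. \tag{2.1}$$

Stop if $s_k=0$. Otherwise set

$$x_{k+1}=x_k+s_k,\qquad y_k^l=\nabla_xl(x_{k+1},\lambda_{k+1})-\nabla_xl(x_k,\lambda_{k+1}).$$

*Step 2.* Set

$$N_k=B_k-C_kM_k\quad(\textit{augmented scale form})\qquad\text{or}\qquad N_k=B_k-C_kM_{k+1}\quad(\textit{structured form}).$$

Let $C_{k+1}$ be the least $c\ge\kappa_kC_k$ that passes the *curvature test* and the *matrix test*

$$s_k^Ty_k^l+\theta c\,s_k^TM_{k+1}s_k\ge0, \tag{2.2}$$

$$N_k+\theta cM_{k+1}\succeq0. \tag{2.3}$$

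*Step 3.* Set

$$\bar B_k=N_k+C_{k+1}M_{k+1},\qquad y_k=y_k^l+C_{k+1}M_{k+1}s_k.$$

Obtain $B_{k+1}$ from $(\bar B_k,s_k,y_k)$ by (1.2), with any $\phi_k\in[0,1]$. Finally set

$$a_k=\frac{y_k^T\bar B_k^{-1}y_k}{y_k^Ts_k},\qquad b_k=\frac{s_k^T\bar B_ks_k}{y_k^Ts_k},\qquad \kappa_{k+1}=1+\phi_k(a_kb_k-1). \tag{2.4}$$

Write $B_k'=N_k+C_kM_{k+1}$. We say that the algorithm *breaks down* if (2.1) is singular, $B_k'$ is not positive definite, no $c$ passes the tests, or $y_k^Ts_k\le0$.

The system (2.1) is the optimality system of the usual SQP subproblem. If we skip the tests and keep $C_k\equiv C$, we obtain Algorithms A3 and A4 of [15], which we call the *frozen* methods. In the augmented scale form, the matrix $B_{k+1}-C_{k+1}M_{k+1}$ maps $s_k$ to $y_k^l$, so the Lagrangian secant equation survives changes in the penalty constant.

The rule needs no extra function or gradient values. We will often use the elementary equivalence

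$$P\succeq cAA^T\iff \|A^TP^{-1}A\|\le 1/c\qquad(P\succ0,\ c>0). \tag{2.5}$$

It shows that, with $\xi_k=1/\|A_{k+1}^T(B_k')^{-1}A_{k+1}\|$,

$$C_{k+1}=\max\Big\{\kappa_kC_k,\ \frac{C_k-\xi_k}{\theta},\ \frac{-s_k^Ty_k^l}{\theta\|A_{k+1}^Ts_k\|^2}\Big\},$$

where terms involving division by zero are omitted.

The test (2.2) is of the kind used in [4]; the test (2.3) and the factor $\kappa_k$ are the additions. By the Cauchy–Schwarz inequality, $1\le\kappa_{k+1}\le a_kb_k$. For BFGS we have $\kappa_{k+1}=1$, so only the two tests matter. For the other updates, the constant grows in response to the observed mismatch, an idea familiar from high-gain adaptive control [16].

## 3. A Potential Function for an Indefinite Hessian

Throughout this section $W$ is symmetric, $M=AA^T$ with $A$ of any rank, and $\tau,\nu>0$ are constants such that

$$W+\tau M\succeq\nu I. \tag{3.1}$$

The constant $\tau$ is used only in the analysis. For $z=(B,C,W,M)$ with $B\succ0$ and $C>0$, define

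$$G=W+CM,\qquad \hat G=G+\tau M,$$

$$\Psi(z)=\operatorname{tr}(\hat GB^{-1})-\log\det(\hat GB^{-1})-n,\qquad T(z)=\operatorname{tr}(MB^{-1}),\qquad V(z)=\Psi(z)-\tau T(z).$$

The matrix $G$ may be indefinite, whereas $\hat G\succeq\nu I+CM$. The function $\Psi$ is the sum of the nonnegative numbers $t-1-\log t$ over the eigenvalues $t$ of $\hat GB^{-1}$. Since $\log t\le t/2$, it follows that

$$e^{-1-\Psi}B\preceq\hat G\preceq2(1+\Psi)B. \tag{3.2}$$

We first estimate the effect of one update.

**LEMMA 3.1.** *Let $s\ne0$, $y=Gs$ and $\rho=y^Ts$. Suppose that*

$$B\succeq\mu CM,\qquad \rho\ge\mu C\,s^TMs. \tag{3.3}$$

*Then $\rho\ge\nu\|s\|^2/(1+\tau/(\mu C))>0$. Let $B_+$ be given by (1.2), and let $a,b,\kappa$ be formed from $(B,s,y,\phi)$ as in (2.4). Put $z^+=(B_+,C,W,M)$ and*

$$\delta=a-1-\log a+e^{-1-\Psi(z)}\log(ab)\ge0.$$

*Then*

$$a\le2(1+\Psi(z))\Big(1+\frac{\tau^2}{\mu C^2}\Big), \tag{3.4}$$

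$$V(z^+)\le V(z)-\delta+\frac{\tau}{\mu}(3+2a)\Big(\frac1C-\frac1{\kappa C}\Big), \tag{3.5}$$

$$C\,T(z^+)\le (n+3+2a)/\mu. \tag{3.6}$$

*Proof.* The lower bound on $\rho$ follows from $\nu\|s\|^2\le s^T\hat Gs=\rho+\tau s^TMs$ and (3.3).

*Proof of (3.4).* By (2.5), $M\hat G^{-1}M\preceq M/C$. Since $y=\hat Gs-\tau Ms$,

$$y^T\hat G^{-1}y=\rho-\tau s^TMs+\tau^2s^TM\hat G^{-1}Ms\le\rho\Big(1+\frac{\tau^2}{\mu C^2}\Big).$$

Now use $B^{-1}\preceq2(1+\Psi)\hat G^{-1}$.

*Proof of (3.5).* Put $H=B^{-1}$, $u=Hy-as$ and $t=\phi ab/\kappa\in[0,1]$. The standard inverse and determinant formulas for (1.2) (see [8], [14]) are

$$B_+^{-1}=H-\frac{Hyy^TH}{a\rho}+\frac{ss^T}{\rho}+(1-t)\frac{uu^T}{a\rho},\qquad \det B_+=\frac{\kappa}{b}\det B. \tag{3.7}$$

Direct calculation gives

$$u^TGs=u^Ty=0,\qquad u^TBu=a\rho(ab-1),\qquad y^THGHy=u^TGu+a^2\rho.$$

Up to a term that does not involve $B$, the function $V$ equals $\operatorname{tr}(GB^{-1})+\log\det B$. Hence (3.7) yields the identity

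$$V(z^+)-V(z)=-(a-1-\log a)-\log\frac{ab}{\kappa}-t\,\frac{u^T\hat Gu}{a\rho}+\tau t\,\frac{u^TMu}{a\rho}. \tag{3.8}$$

Let $\beta=e^{-1-\Psi(z)}<1$. By (3.2) and $1\le\kappa\le ab$,

$$t\,\frac{u^T\hat Gu}{a\rho}\ge\beta t(ab-1)=\beta\,\frac{ab}{\kappa}(\kappa-1)\ge\beta\log\kappa .$$

The first three terms on the right of (3.8) therefore sum to at most $-\delta$.

For the last term, put $\omega=\mu C\,u^TMu/(a\rho)$. From $u^TMu\le2y^THMHy+2a^2s^TMs$ and (3.3) we get $\omega\le2+2a$. From $\mu CM\preceq B$ we also get $\omega\le ab-1$. Consequently

$$t\omega=\frac{\phi}{\kappa}\big[(ab-1)\omega+\omega\big]\le\frac{\phi(ab-1)}{\kappa}(\omega+1)\le\Big(1-\frac1\kappa\Big)(3+2a).$$

This proves (3.5).

*Proof of (3.6).* By (3.7) and (3.3),

$$\mu C\,T(z^+)\le\mu C\,T(z)+\frac{\mu C\,s^TMs}{\rho}+\omega\le n+1+2+2a.\qquad\square$$

Next we estimate the effect of raising the penalty constant. Write $\hat c=\max\{c,\tau/\theta\}$ for any $c>0$, and put $\gamma=(\theta/\mu)^2$.

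**LEMMA 3.2.** *Let $z'=(B',C,W,M)$ with $B'\succ0$. Let $N=B'-CM$, $s\in R^n$ and $\kappa\ge1$. There is a least $c\ge\kappa C$ such that*

$$s^TWs+\theta c\,s^TMs\ge0\qquad\text{and}\qquad N+\theta cM\succeq0.$$

*Call it $D$, and put $\bar z=(N+DM,D,W,M)$ and $R=\Psi(z')-\Psi(\bar z)$. Then $N+DM\succ0$, the hypothesis (3.3) holds at $\bar z$, $R\ge0$, and*

$$\log\hat D\le\log\hat C+\log\kappa+R/\gamma, \tag{3.9}$$

$$V(\bar z)\le V(z')-R+\frac{\tau}{\mu}\,C\,T(z')\Big(\frac1C-\frac1D\Big). \tag{3.10}$$

*Proof.* The first test holds for $c\ge\tau/\theta$, by (3.1), and the second holds for $c\ge C/\theta$. The admissible values of $c$ thus form a nonempty closed set, and $D$ exists. The two tests at $c=D$ are exactly (3.3) at $\bar z$.

For $c\ge C$, put

$$B(c)=B'+(c-C)M\succ0,\qquad \hat G(c)=W+(c+\tau)M,\qquad F(c)=B(c)^{-1}-\hat G(c)^{-1}.$$

Differentiating $\Psi$ along this path gives

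$$\frac{d\Psi}{dc}=2\operatorname{tr}(MB^{-1})-\operatorname{tr}(\hat GB^{-1}MB^{-1})-\operatorname{tr}(M\hat G^{-1})=-\operatorname{tr}(A^TF\hat GFA).$$

Since $\hat G(c)\succeq cAA^T$, we obtain

$$\frac{d\Psi}{dc}\le-c\,\|A^TF(c)A\|_F^2\le0, \tag{3.11}$$

where $\|\cdot\|_F$ is the Frobenius norm. In particular $R\ge0$. (This monotonicity is the data processing inequality for Gaussian relative entropy. We need the quantitative form (3.11).)

Let $c_1=\max\{\kappa C,\tau/\theta\}\le\kappa\hat C$. If $D\le c_1$, then (3.9) is immediate. Otherwise, for $c_1\le c<D$ the first test holds, so the second must fail. By (2.5),

$$\|A^TB(c)^{-1}A\|>\frac1{\mu c},\qquad\text{whereas}\qquad \|A^T\hat G(c)^{-1}A\|\le\frac1c.$$

Hence $\|A^TF(c)A\|\ge\theta/(\mu c)$, and (3.11) gives $d\Psi/dc\le-\gamma/c$. Integration yields $R\ge\gamma\log(D/c_1)$, which implies (3.9).

Finally, the resolvent identity and the bound $\|A^TB(D)^{-1}A\|\le1/(\mu D)$ give

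$$T(z')-T(\bar z)=(D-C)\operatorname{tr}\big(A^T(B')^{-1}A\;A^TB(D)^{-1}A\big)\le\frac{D-C}{\mu D}\,T(z').$$

This is (3.10). $\square$

## 4. Boundedness of the Matrices and Penalty Constants

Call a state $(B,C,\kappa)$ *$\Lambda$-bounded* if

$$\Lambda^{-1}I\preceq B\preceq\Lambda I,\qquad \Lambda^{-1}\le C\le\Lambda,\qquad 1\le\kappa\le\Lambda.$$

Every state is $\Lambda$-bounded for some $\Lambda$. The next result concerns Steps 2 and 3 alone. It does not use A3 or the way in which the steps are generated.

**PROPOSITION 4.1.** *Let $W_*$ be positive definite on the null space of $A_*^T$, and let $\Lambda\ge1$. There are positive constants $\eta$, $Q_0$ and $\Lambda'\ge\Lambda$ with the following property.*

*Let $s_0,\dots,s_p$ be nonzero vectors, $W_0,\dots,W_p$ symmetric matrices, and $A_0,\dots,A_{p+1}$ matrices of size $n\times m$. Put $y_k^l=W_ks_k$, $M_k=A_kA_k^T$, and*

$$\sigma_0=\|W_0-W_*\|+\|M_0-M_*\|+\|M_1-M_0\|,$$

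$$\sigma_k=\|W_k-W_{k-1}\|+\|M_{k+1}-M_k\|\qquad(k\ge1).$$

*If $\sum_{k\le p}\sigma_k\le\eta$ and the initial state is $\Lambda$-bounded, then Steps 2 and 3 do not break down for $k\le p$. Moreover, all resulting states are $\Lambda'$-bounded, and*

$$\sum_{k=0}^pr_k^2\le Q_0,\qquad\text{where } r_k=\frac{\|y_k^l-N_ks_k\|}{\|s_k\|}. \tag{4.1}$$

*The constants do not depend on $p$ or on the $\phi_k$.*

*Proof.* Choose $\tau,\nu,\eta_0>0$ so that (3.1) holds on the compact convex set

$$\mathcal D=\{(W,M):\ W=W^T,\ M\succeq0,\ \|W-W_*\|+\|M-M_*\|\le\eta_0\}.$$

We require $\eta\le\min\{\eta_0,1/(2\Lambda^2)\}$. Then every pair $(W_k,M_{k+1})$ lies in $\mathcal D$, and $(2\Lambda)^{-1}I\preceq B_0'\preceq2\Lambda I$. The constants below depend only on $W_*$, $A_*$, $\theta$ and $\Lambda$. We fix $\eta$ last.

Iteration $k$ passes through the three points

$$z_k'=(B_k',C_k,W_k,M_{k+1}),\quad \bar z_k=(\bar B_k,C_{k+1},W_k,M_{k+1}),\quad z_k^+=(B_{k+1},C_{k+1},W_k,M_{k+1}).$$

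If $B_k'\succ0$, then Lemma 3.2 applies to the passage from $z_k'$ to $\bar z_k$, and Lemma 3.1 applies to the passage from $\bar z_k$ to $z_k^+$. In particular there is no breakdown. Let $R_k$ and $\delta_k$ be the quantities in those lemmas, and put

$$\Delta_k=\frac1{C_k}-\frac1{C_{k+1}},\qquad V_k=V(\bar z_k)+1+\frac{n\tau\Lambda}{\mu},$$

$$E_k=|V(z_k')-V(z_{k-1}^+)|+\frac{\tau}{\mu}|T(z_k')-T(z_{k-1}^+)|\qquad(k\ge1).$$

Since $C_k$ is nondecreasing, $\Delta_k\ge0$ and $\sum\Delta_k\le\Lambda$. The matrix test gives $T(\bar z_k)\le n/(\mu C_{k+1})\le n\Lambda/\mu$. Therefore

$$V_k\ge1+\Psi(\bar z_k). \tag{4.2}$$

We prove by induction on $j\le p$ that

$$B_k'\succ0\ \text{ for } k\le j,\qquad\text{and}\qquad\sum_{k=1}^jE_k\le1. \tag{4.3}$$

This holds for $j=0$. Assume it for some $j$.

*Bound on the potential.* Let $k<j$. Apply (3.5) at $\bar z_k$, noting that $C_{k+2}\ge\kappa_{k+1}C_{k+1}$. Then apply (3.10) at $z_{k+1}'$, using (3.6) and $C_{k+1}\Delta_{k+1}\le1$. The result is

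$$V_{k+1}\le V_k-\delta_k-R_{k+1}+\frac{\tau}{\mu}\Big(3+2a_k+\frac{n+3+2a_k}{\mu}\Big)\Delta_{k+1}+E_{k+1}.$$

By (3.4) and (4.2), the coefficient of $\Delta_{k+1}$ is at most $K_1V_k$ for a constant $K_1$. Hence the quantities

$$U_k=V_k+\sum_{i<k}\delta_i+\sum_{i\le k}R_i$$

satisfy $U_{k+1}\le(1+K_1\Delta_{k+1})U_k+E_{k+1}$. Also, $U_0\le\Psi(z_0')+1+n\tau\Lambda/\mu$, which is at most a constant $K_0$. It follows that

$$U_k\le K_2:=(K_0+1)e^{K_1\Lambda}\qquad(k\le j). \tag{4.4}$$

*Bound on the penalty constant.* By (4.2) and (4.4), $\log\kappa_{k+1}\le\log(a_kb_k)\le e^{K_2}\delta_k$. Summing (3.9) gives

$$\log C_{k+1}\le\log\hat C_0+\log\Lambda+K_2e^{K_2}+K_2/\gamma\qquad(k\le j).$$

*Bound on the states.* For $k\le j$, the matrices $\hat G$ at $\bar z_k$ are now bounded above, and they are bounded below by $\nu I$. By (3.2), (4.2) and (4.4), the $\bar B_k$ lie in a fixed compact set of positive definite matrices. Furthermore, $\|y_k\|/\|s_k\|$ is bounded, and Lemma 3.1 bounds $y_k^Ts_k/\|s_k\|^2$ away from zero.

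The quantities $B_{k+1}$, $a_k$ and $b_k$ are continuous functions of $(\bar B_k,\,s_k/\|s_k\|,\,y_k/\|s_k\|,\,\phi_k)$. By compactness, $a_k$ and $b_k$ lie in a fixed compact subset of $(0,\infty)$, and the states with index at most $j+1$ are $\Lambda'$-bounded. The constant $\Lambda'\ge\Lambda$ is independent of $j$ and $\eta$.

*Completion of the induction.* Suppose $j<p$. For $1\le k\le j+1$ we have $\|B_k'-B_k\|\le\Lambda'\sigma_k$. If $\eta\le1/(2\Lambda'^2)$, then $z_k'$ and $z_{k-1}^+$ both lie in the compact convex set

$$\{(2\Lambda')^{-1}I\preceq B\preceq2\Lambda'I,\quad \Lambda^{-1}\le C\le\Lambda',\quad (W,M)\in\mathcal D\}.$$

The functions $V$ and $T$ are Lipschitz on this set, so $E_k\le K_3\sigma_k$ for a constant $K_3$. Requiring also $\eta\le1/K_3$ gives (4.3) for $j+1$.

*Proof of (4.1).* We have $y_k^l-N_ks_k=y_k-\bar B_ks_k$, and

$$\frac{(y_k-\bar B_ks_k)^T\bar B_k^{-1}(y_k-\bar B_ks_k)}{y_k^Ts_k}=a_k+b_k-2=\frac{(a_k-1)^2+(a_kb_k-1)}{a_k}.$$

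On the compact sets just found, the left side is at least a positive constant times $r_k^2$. The right side is bounded, and it is at most a constant times $\delta_k$. Since $\sum_{k<p}\delta_k\le K_2$, the estimate (4.1) follows. $\square$

Estimate (4.1) is a square-summable form of the Dennis–Moré condition [6].

## 5. Local $q$-Superlinear Convergence

Let $\mathcal L=\lambda_*+\ker A_*$ be the set of multipliers at $x_*$, and define the residual

$$\pi(x,\lambda)=\|\nabla_xl(x,\lambda)\|+\|g(x)\|.$$

The following error bound is known (see [9]). We include its short proof.

**LEMMA 5.1.** *Under A1 and A2 there is a constant $K$ such that, for $(x,\lambda)$ near $(x_*,\lambda_*)$,*

$$K^{-1}\pi(x,\lambda)\le\|x-x_*\|+\operatorname{dist}(\lambda,\mathcal L)\le K\pi(x,\lambda).$$

*Proof.* Let $w=x-x_*$, and let $d\in\operatorname{range}A_*^T$ be $\lambda$ minus its projection on $\mathcal L$. As $(x,\lambda)\to(x_*,\lambda_*)$,

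$$\nabla_xl(x,\lambda)=W_*w+A_*d+o(\|w\|),\qquad g(x)=A_*^Tw+o(\|w\|).$$

By A2, the linear part is injective on $R^n\times\operatorname{range}A_*^T$. $\square$

We can now prove the main result.

**THEOREM 5.2.** *Suppose that A1–A3 hold, and let $\theta\in(0,1)$ and $\Lambda\ge1$. There are positive constants $\varepsilon,\Lambda',Q$ with the following property. Let $\|x_0-x_*\|\le\varepsilon$, and let the initial state be $\Lambda$-bounded. Then Algorithm 2.1, in either form and with any $\phi_k\in[0,1]$, does not break down, and all its states are $\Lambda'$-bounded. Either it stops at $x_*$, or*

$$\sum_{k=0}^\infty\left(\frac{\|x_{k+1}-x_*\|+\|\lambda_{k+1}-\lambda_*\|}{\|x_k-x_*\|}\right)^2\le Q. \tag{5.1}$$

*In particular, both $\{x_k\}$ and $\{(x_k,\lambda_k)\}$ converge $q$-superlinearly, and*

$$\|x_k-x_*\|\le(Q/k)^{k/2}\|x_0-x_*\|\qquad(k\ge1). \tag{5.2}$$

*Proof.* Take $\eta,\Lambda',Q_0$ from Proposition 4.1, and put $e_k=\|x_k-x_*\|$. The letter $K$ denotes constants that depend only on the problem, $\theta$ and $\Lambda$.

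Suppose that the $k$th state is $\Lambda'$-bounded and $e_k$ is small. The matrix $B_k-C_kM_k$ agrees with $B_k$ on the null space of $A_k^T$. By A3 and compactness, the matrix of (2.1) has a uniformly bounded inverse. Written for the unknowns $(s_k,\lambda_{k+1}-\lambda_*)$, this system has the right side $-(\nabla_xl(x_k,\lambda_*),g(x_k))$. Hence

$$\|s_k\|+\|\lambda_{k+1}-\lambda_*\|\le Ke_k. \tag{5.3}$$

If $s_k=0$, then $\pi(x_k,\lambda_{k+1})=0$, and Lemma 5.1 gives $x_k=x_*$. Otherwise $y_k^l=W_ks_k$, where

$$W_k=\int_0^1\nabla_x^2l(x_k+ts_k,\lambda_{k+1})\,dt. \tag{5.4}$$

By A1 and (5.3), as long as these suppositions have held at every index,

$$\sigma_0\le Ke_0,\qquad \sigma_k\le K(e_k+e_{k-1}).$$

Next, (2.1) gives

$$\nabla_xl(x_{k+1},\lambda_{k+1})=y_k^l-(B_k-C_kM_k)s_k,\qquad \|g(x_{k+1})\|\le K\|s_k\|^2. \tag{5.5}$$

In both forms, $\|B_k-C_kM_k-N_k\|\le K\|s_k\|$. Since $\mathcal L=\{\lambda_*\}$, Lemma 5.1 yields a constant $K_4$ such that

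$$e_{k+1}+\|\lambda_{k+1}-\lambda_*\|\le K_4(r_k+e_k)e_k. \tag{5.6}$$

Choose $\eta_1\in(0,1]$ so small that these estimates are valid for $e_k\le\eta_1$, and that $\sum_{k\le p}e_k\le\eta_1$ implies $\sum_{k\le p}\sigma_k\le\eta$. Put

$$Q=2K_4^2(Q_0+1),\qquad S=1+\sum_{k\ge1}(Q/k)^{k/2},\qquad \varepsilon=\eta_1/S.$$

We show by induction on $p$ that the states up to index $p$ are $\Lambda'$-bounded and that $\sum_{k\le p}e_k\le Se_0\le\eta_1$. This is clear for $p=0$.

Suppose it holds for $p$ and the algorithm does not stop. Then Proposition 4.1 applies to $s_0,\dots,s_p$, so the next state exists and is $\Lambda'$-bounded. By (4.1) and (5.6), the terms of (5.1) with $k\le p$ sum to at most $Q$. The arithmetic-geometric mean inequality then gives (5.2) for $1\le k\le p+1$. Hence $\sum_{k\le p+1}e_k\le Se_0$, which completes the induction. Letting $p\to\infty$ proves (5.1). $\square$

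The penalty constant need not reach the threshold. For example, take BFGS with linear constraints, a feasible $x_0$ near $x_*$, and $B_0\succeq\mu C_0M_*$, $\kappa_0=1$. Then $A_*^Ts_k=0$, so (2.2) holds and the update leaves $A_*^TB_k^{-1}A_*$ unchanged. Thus $C_k\equiv C_0$, however small $C_0$ is.

When a constant above the threshold is known, the rule may be omitted. The next statement contains Theorem 7.2 of [15] and the BFGS and DFP cases of Theorem 7.3 there, without their closeness requirement on the initial matrix.

**PROPOSITION 5.3.** *Suppose that A1–A3 hold, $C\ge0$, and $W_*+CM_*\succ0$. For every $B_0\succ0$ and all $x_0$ sufficiently close to $x_*$, the frozen methods with any $\phi_k\in[0,1]$ are well defined, and they either stop at $x_*$ or satisfy (5.1) and (5.2) for some $Q$.*

*Proof.* In the proof of Proposition 4.1 take $\tau=0$, and choose $\mathcal D$ so that $W+CM\succeq\nu I$ on it. Then $\hat G=G$, $V=\Psi$, $\bar z_k=z_k'$ and $y_k^Ts_k\ge\nu\|s_k\|^2$. The last term of (3.8) vanishes, so $V_{k+1}\le V_k-\delta_k+E_{k+1}$ holds without the tests. This gives (4.4) with $R_k=0$. No bound on the penalty constant is needed. The rest of that proof, and the proof of Theorem 5.2, are unchanged. $\square$

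Theorem 5.2 is uniform over bounded states, and this allows us to treat remote starting points. Add the following *restart safeguard*, with an arbitrary initial tolerance $\Gamma\ge1$. Whenever Steps 2 and 3 break down or produce a state that is not $\Gamma$-bounded, keep $x_{k+1}$, return to the initial state, and double $\Gamma$. An iteration is then defined whenever $A_k$ has full column rank and the required derivatives exist.

**COROLLARY 5.4.** *Suppose that A1–A3 hold. If the safeguarded algorithm generates an infinite sequence converging to $x_*$, then it restarts only finitely often, and the convergence is $q$-superlinear.*

*Proof.* Let the initial state be $\Lambda$-bounded, and take $\varepsilon,\Lambda'$ from Theorem 5.2. If there were infinitely many restarts, one of them would occur within distance $\varepsilon$ of $x_*$ and with $\Gamma\ge\Lambda'$. By the theorem no further restart could follow, which is a contradiction.

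Hence $\Gamma$ is eventually constant, and all late states are $\Gamma$-bounded. Apply Theorem 5.2, with this $\Gamma$ in place of $\Lambda$, from a sufficiently late iterate. $\square$

Because Proposition 4.1 does not use A3, the rule can also be combined with Wright's stabilized subproblem [17]. Put $\pi_k=\pi(x_k,\lambda_k)$. The *stabilized algorithm* stops when $\pi_k=0$, and it replaces the second equation of (2.1) by

$$A_k^Ts_k+g(x_k)=\pi_k(\lambda_{k+1}-\lambda_k). \tag{5.7}$$

If $s_k=0$, it accepts $\lambda_{k+1}$, leaves the state unchanged, and continues.

Quasi-Newton versions of stabilized SQP were analyzed by Fernández [7]. The point of the next theorem is that the matrices $B_k$ are positive definite and start from an arbitrary $B_0\succ0$, although $W_*$ may be indefinite.

**THEOREM 5.5.** *Suppose that A1 and A2 hold, and let $\theta\in(0,1)$ and $\Lambda\ge1$. Put $e_k=\|x_k-x_*\|+\operatorname{dist}(\lambda_k,\mathcal L)$. There are positive constants $\varepsilon,\Lambda',Q$ with the following property. Let $\|x_0-x_*\|+\|\lambda_0-\lambda_*\|\le\varepsilon$, and let the initial state be $\Lambda$-bounded. Then the stabilized algorithm, in either form and with any $\phi_k\in[0,1]$, does not break down, and all its states are $\Lambda'$-bounded. Either it stops at a point of $\{x_*\}\times\mathcal L$, or*

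$$\sum_k(e_{k+1}/e_k)^2\le Q$$

*and $(x_k,\lambda_k)$ converges $q$-superlinearly to a point of $\{x_*\}\times\mathcal L$.*

*Proof.* We first establish a replacement for (5.3). Suppose that the state is $\Lambda'$-bounded and that $(x_k,\lambda_k)$ is close to $(x_*,\lambda_*)$, with $0<\pi_k\le1/\Lambda'$. Drop the index $k$, and write $d=\lambda_{k+1}-\lambda_k$. Eliminating $d$ leaves a system for $s$ with the matrix

$$J=B+(\pi^{-1}-C)M\succeq B.$$

Hence the step exists and is unique.

Put $w=x+s-x_*$. By Lemma 5.1 we have $x-x_*=O(\pi)$, and therefore $g(x)=A^T(x-x_*)+O(\pi^2)$. The two equations of the subproblem become

$$(B-CM)w+Ad=O(\pi),\qquad d=A^Tw/\pi+O(\pi).$$

They give $Jw=O(\pi)$. Thus $w=O(\pi)$, and then $Ad=O(\pi)$.

Since $A-A_*=O(\pi)$, we have $d=d_0+O(\pi)$, where $d_0=A_*^Tw/\pi$ is bounded. It follows that $A_*d_0=O(\pi)$. As $A_*$ is injective on the range of $A_*^T$, we conclude that $d_0=O(\pi)$. We have proved that

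$$\|s_k\|+\|\lambda_{k+1}-\lambda_k\|\le Ke_k. \tag{5.8}$$

The first identity in (5.5) still holds. By (5.7) and (5.8), $\|g(x_{k+1})\|\le Ke_k^2$. Lemma 5.1 therefore gives

$$e_{k+1}\le K(r_k+e_k)e_k,$$

where we put $r_k=0$ if $s_k=0$.

With $W_k$ as in (5.4), the estimate (5.8) bounds both $\sum_{k\le p}\sigma_k$ and the distance of $(x_{p+1},\lambda_{p+1})$ from $(x_*,\lambda_*)$ by $K(\varepsilon+\sum_{k\le p}e_k)$. Deleting the indices with $s_k=0$ does not increase $\sum\sigma_k$, so Proposition 4.1 applies to the remaining indices. For small $\varepsilon$, the induction in the proof of Theorem 5.2 now gives the bounds on the states and on $\sum(e_{k+1}/e_k)^2$.

By (5.8), the sequence $(x_k,\lambda_k)$ converges to a point of $\{x_*\}\times\mathcal L$. Its distance from that point is at least $e_k/\sqrt2$ and at most $K\sum_{j\ge k}e_j$. The latter is at most $2Ke_k$ for large $k$. Hence the convergence is $q$-superlinear. $\square$

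We do not claim a $q$-superlinear rate for $x_k$ alone in Theorem 5.5. For stabilized SQP, such a rate can fail even with exact Hessians [18].

## 6. The Failure of Simpler Rules

We show that the matrix test cannot be dropped for BFGS, and that the growth factor cannot be dropped for DFP. Write $x=(u,v)$ and consider

$$f(x)=\tfrac12(u^2-v^2),\qquad g(x)=v-h(u), \tag{6.1}$$

where $h\in C^\infty$ vanishes at $0$ together with all its derivatives. Assumptions A1–A3 hold at $x_*=0$, $\lambda_*=0$. Here $W_*=\operatorname{diag}(1,-1)$ and $M_*=\operatorname{diag}(0,1)$, so the threshold is $1$.

**PROPOSITION 6.1.** *Let either $0\le C<1$ and $\phi\in[0,1]$, or $C=\phi=1$. There are a function $h$, a matrix $B_0\succ0$, and starting points tending to $x_*$ such that each of the resulting runs of the frozen methods, with $\phi_k\equiv\phi$, has the following properties.*

1. *All $B_k$ are positive definite, and $s_k^Ty_k^l\ge\frac35\|s_k\|^2$.*
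2. *The iterates converge to $x_*$, but not $q$-superlinearly.*
3. *If $C=\phi=1$, the matrix test also holds at every iteration with $c=C$.*

*Proof.* We will make $h$ constant near each $u_k$. Then $M_k=M_*$, so the two forms coincide. Moreover,

$$v_{k+1}=h(u_k),\qquad y_k^l=W_*s_k,\qquad y_k=Gs_k,\qquad G=\operatorname{diag}(1,C-1).$$

We will keep the slopes $p_k=(v_{k+1}-v_k)/(u_{k+1}-u_k)$ in $[-\frac12,\frac12]$. This ensures property 1.

By the secant equation,

$$B_k=G+t_k\,(-p_{k-1},1)^T(-p_{k-1},1)$$

for some scalar $t_k$. We define $B_0\succ0$ by this formula, with $p_{-1}=\frac14$ and $t_0=2$.

If $C<1$, positive definiteness gives $t_k>1-C$. If $C=\phi=1$, the second component of $y_k$ is zero. The DFP update then preserves the $(2,2)$ entry, so $t_k\equiv2$. In that case

$$\det(B_k-\mu M_*)=2-\mu(1+2p_{k-1}^2)>0,$$

and the $(1,1)$ entry is positive, which gives property 3. In both cases the $t_k$ have a fixed positive lower bound.

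The first row of (2.1) reads

$$u_{k+1}=\frac{t_kp_{k-1}\,(p_{k-1}u_k+v_{k+1}-v_k)}{1+t_kp_{k-1}^2}. \tag{6.2}$$

*One cycle.* Suppose that $v_k=0$, $u_k\ne0$ and $\frac18\le p_{k-1}\le\frac12$. For small $\zeta\ne0$, prescribe

$$v_{k+1}=\zeta,\qquad v_{k+2}=u_{k+2}/4,\qquad v_{k+3}=0.$$

As $\zeta\to0$, (6.2) gives $u_{k+1}\to\alpha u_k$, where

$$\alpha=\frac{t_kp_{k-1}^2}{1+t_kp_{k-1}^2}\in[\alpha_0,1)$$

for a fixed $\alpha_0>0$. Thus $p_k$ has exact order $|\zeta|$, and $t_{k+1}$ stays bounded by continuity of the update.

Using $\zeta=p_k(u_{k+1}-u_k)$ in the next instance of (6.2), we find

$$u_{k+2}=\frac{t_{k+1}p_k^2u_k}{1+t_{k+1}p_k^2-t_{k+1}p_k/4},$$

which has exact order $\zeta^2$. Hence $p_{k+1}$ has exact order $|\zeta|$, and $t_{k+2}$ stays bounded. Then

$$u_{k+3}=\frac{t_{k+2}\,p_{k+1}(p_{k+1}-\frac14)}{1+t_{k+2}p_{k+1}^2}\,u_{k+2}$$

has exact order $|\zeta|^3$, and $p_{k+2}\to\frac14$. For small $\zeta$, the hypotheses of the cycle therefore hold again at index $k+3$. Also,

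$$\|x_{k+1}\|/\|x_k\|\ge\alpha_0/2. \tag{6.3}$$

*Construction of $h$.* The cycle requires $h=\zeta$ near $u_k$, $h=u_{k+2}/4$ near $u_{k+1}$, and $h=0$ near $u_{k+2}$. The points $u_k$ and $\alpha u_k$ are known before $\zeta$ is chosen. As soon as they are known, reserve disjoint closed intervals around them inside $\{\alpha|u_k|/2\le|u|\le2|u_k|\}$. On each interval fix a smooth bump function equal to $1$ near its center. The cycle contributes these two bumps to $h$, multiplied by $\zeta$ and $u_{k+2}/4$ respectively.

Enumerate the cycles of countably many runs in one sequence, preserving the order within each run. Start each new run at a point $(u_0,0)$ with $u_0\neq0$ so small that its intervals lie nearer to $0$ than all points and intervals used so far. At the $j$th cycle in the enumeration, choose $\zeta$ so small that:

- $u_{k+1}$ lies in the interior of the set where its bump equals $1$;
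- $u_{k+2}$ and the two intervals reserved for the next cycle are mutually disjoint, and their distances from $0$ are less than half those of all earlier points and intervals;
- the two contributions to $h$ have $C^j$ norm at most $2^{-j}$.

The sum of all contributions is a $C^\infty$ function that is flat at $0$ and has the required values. Every run converges to $0$, and (6.3) holds in every cycle. This proves property 2. $\square$

In these runs the curvature test is always satisfied. A rule based on that test alone would leave a small $C_0$ unchanged, and the conclusion of Theorem 5.2 would fail. The case $C=\phi=1$ shows that, for DFP, the two tests together do not suffice without the factor $\kappa_k$.

## 7. Summary and Concluding Remarks

Under the standard assumptions, Tapia's two classes of methods can be made locally $q$-superlinearly convergent without knowledge of the penalty threshold and without an accurate initial matrix. This holds throughout the Broyden convex class. With restarts, the same rate holds for every run converging to the solution, whereas the adaptive method of [4] was shown to be $r$-superlinear.

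The reason is visible in (3.8). For BFGS, the quantity $\operatorname{tr}(GB^{-1})+\log\det B$ does not increase under an update even when $G$ is indefinite. Positive definiteness of $G$ is only one way to bound this quantity from below, and the matrix test supplies another. An increase of the penalty constant can raise the potential, but only by an amount proportional to the decrease in $1/C$, and these amounts are summable.

The results have three limitations. They concern equality constraints and unit steps. Corollary 5.4 assumes convergence rather than proving it. Finally, the radius $\varepsilon$ and the constant $Q$ depend on the bounds for the initial state, and we have not tried to optimize them or the rate (5.2).
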